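# Guessing Instead of Covering: A Short Proof of the Sample Bound for Discriminative Belief Net Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief net that is to serve as a classifier can be trained by maximizing the conditional likelihood of the labels. Greiner, Su, Shen and Zhou bounded the number of instances this requires, for any structure and for possibly incomplete data. Their proof partitions the parameter space, estimates the scores of all cells simultaneously, and controls each cell by differentiating one parameter at a time. This paper proves the same theorem, with the same constants, without any of these steps. We consider a single net, guessed at random. If a sample misleads the learner, then it also overrates every net in a shrunken copy of the parameter space, and so has a known chance of overrating the guess. One application of Hoeffding's inequality then gives the bound. We also give a short proof of the accompanying NP-hardness theorem, using a net with four nodes.

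**Keywords:** Belief nets, Conditional likelihood, PAC-learning, Sample complexity, NP-hardness

## 1. Introduction

A belief net classifier labels an instance by computing the probability of each class $c$ given the available evidence $\mathbf e$. Often the structure of the net is supplied in advance, and only its parameters $\Theta$ must be learned from a sample $S$. A *discriminative* learner selects them by maximizing the empirical log conditional likelihood

$$\widehat{\mathrm{LCL}}^{(S)}(\Theta)\;=\;\frac1{|S|}\sum_{\langle \mathbf e,c\rangle\in S}\ln P_\Theta(c\mid \mathbf e). \tag{1}$$

The main theorem of Greiner, Su, Shen and Zhou (GSSZ05, Theorem 1) states that a polynomial number of instances makes this choice nearly optimal, provided the parameters are bounded away from 0.

The obstacle is that the learned net depends on the sample, so a concentration inequality cannot be applied to it directly. The original proof overcomes this by showing that the sample scores *every* net accurately. We show that it is enough to examine *one* net, drawn independently of the sample. The geometric device that makes this work is borrowed from Blum and Kalai's analysis of universal portfolios (BK99).

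Section 2 fixes the notation. Section 3 states the sample bound and the companion hardness result, and explains the idea behind each proof. Section 4 discusses earlier work and the sources of these ideas, and Section 5 compares the old and new arguments. The appendix contains the complete proofs.

## 2. Framework

Fix a directed acyclic graph $G$ on $N$ variables with finite domains, one of which is the class variable $C$. Each variable has a conditional probability table (CPtable), with an entry $\theta_{d|\mathbf f}$ for each of its values $d$ and each assignment $\mathbf f$ to its parents. We identify a net with the vector $\Theta$ of all $K$ entries; note that $K\ge N$. The probability of a complete assignment is a product of $N$ entries, one from each table. The probability of a partial assignment is the sum of these products over its completions.

For $0<\gamma<1$, the admissible nets are

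$$\mathcal B_\gamma\;=\;\Big\{\Theta\;:\;\text{every }\theta_{d|\mathbf f}\ge\gamma,\ \text{ and }\textstyle\sum_d\theta_{d|\mathbf f}=1\text{ in every row}\Big\}.$$

This is the set called $\mathcal{BN}_{\Theta\succeq\gamma}(G)$ in (GSSZ05), and we assume it is nonempty. It is a compact convex polytope, of some dimension $k\le K$. The *uniform distribution* on $\mathcal B_\gamma$ is normalized $k$-dimensional volume (a point mass if $k=0$).

**Conditional Likelihood:** A *labeled query* $\langle\mathbf e,c\rangle$ consists of a value $c$ of $C$ and an assignment $\mathbf e$ to some of the other variables. Different queries may specify different variables, so the data may be incomplete. Queries are drawn from an arbitrary distribution $P$, which need not be representable by $G$. The true score of a net is

$$\mathrm{LCL}_P(\Theta)\;=\;\sum_{\langle\mathbf e,c\rangle}P(\mathbf e,c)\,\ln P_\Theta(c\mid\mathbf e),$$

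and $\Theta^*$ denotes a fixed maximizer of this score over $\mathcal B_\gamma$.

**Results Assumed:** The sample bound uses only Hoeffding's inequality (Hoe63). If $\bar Z$ is the average of $M$ independent random variables, each with values in $[-R,R]$ and mean $\mu$, then for every $s>0$,

$$\Pr[\,\bar Z-\mu\ge s\,]\;\le\;\exp\!\big(-Ms^2/(2R^2)\big). \tag{2}$$

The hardness result uses only the fact that deciding whether a graph is 3-colorable is NP-complete (GJS76).

## 3. Theoretical Analysis

How large must the sample be before the net that scores best on it can be trusted?

**THEOREM 1** (GSSZ05). *Let $\varepsilon,\delta>0$, and let $S$ consist of*

$$M\;\ge\;18\left(\frac{N\ln\gamma}{\varepsilon}\right)^2\left[\ln\frac2\delta+K\ln\frac{6K}{\gamma\varepsilon}\right] \tag{3}$$

*labeled queries drawn independently from $P$. If $\hat\Theta$ is any maximizer of $\widehat{\mathrm{LCL}}^{(S)}$ over $\mathcal B_\gamma$, then*

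$$\Pr\big[\,\mathrm{LCL}_P(\hat\Theta)\le \mathrm{LCL}_P(\Theta^*)-\varepsilon\,\big]\;\le\;\delta .$$

**Why the Bound Holds:** When the learner fails, the sample has overrated $\hat\Theta$, relative to $\Theta^*$, by at least $\varepsilon$. Shrink all of $\mathcal B_\gamma$ toward $\hat\Theta$ by the factor $t=\gamma\varepsilon/(6N)$. Every net in the shrunken copy is still overrated by at least $\varepsilon/3$, and a uniformly random net lands in that copy with probability at least $t^K$. Hence

$$t^K\cdot\Pr[\text{the learner fails}]\;\le\;\Pr[\text{the sample overrates a random net}].$$

The random net is independent of the sample, so Equation 2 bounds the right-hand side directly.

The proof gives slightly more than is stated. The bracket in Equation 3 can be replaced by $\ln\frac1\delta+k\ln\frac{6N}{\gamma\varepsilon}$. Also, $\hat\Theta$ can be any admissible net that scores at least as well as $\Theta^*$ on the sample.

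Having enough data does not make the best net easy to compute.

**THEOREM 2** (GSSZ05). *Given a structure and an incomplete sample, finding CPtable entries that maximize Equation 1 is NP-hard.*

The proof passes the name of a graph vertex through a hidden variable with three values, then asks the classifier to tell the two ends of each edge apart. It can do so perfectly only if the hidden variable encodes a proper 3-coloring.

## 4. Related Results

The closest work is (GSSZ05), which extends (GZ02) and contains the only earlier proof of Theorem 1 that we know. We share two ingredients with it: Hoeffding's inequality, and the observation that $P_\Theta(c\mid\mathbf e)\ge\gamma^N$. Greiner, Grove and Schuurmans (GGS97) give a related bound for squared error, also by estimating the scores of all nets simultaneously. Sample bounds for learning the whole distribution appear in (FY96; Das97) and, for probabilistic circuits, in (LC26). These concern a different objective.

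The individual ideas in our proof are not new. Blum and Kalai (BK99) shrink a simplex toward the best portfolio, to show that a known fraction of all portfolios are nearly as good. We shrink toward a misleading net, to show that a known fraction of all nets are nearly as misleading. Measuring a set of hypotheses by its volume or prior mass, instead of counting, is the starting point of PAC-Bayesian analysis (SW97; McA99), although we need no theorem from that literature. Comparing sums of products term by term is a familiar way to handle hidden variables; see (AW92; Das97). Our contribution is to show that these ideas combine into a direct proof of Theorem 1, with no loss in the constants.

The original proof of Theorem 2 adapts Cooper's encoding of 3SAT (Coo90), with a node for each variable, a node for each clause, and a chain of conjunction nodes. Its variables are binary and their number grows with the input. Ours has four variables, two of whose domains grow with the input. Graph coloring has been used before to show that fitting small models is hard, for example by Pitt and Valiant (PV88) and by Stark (Sta15).

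## 5. Conclusions

### 5.1. Future Work

Our argument uses $\gamma$ twice: to bound the score of a query, and to turn a small additive change in an entry into a small multiplicative one. It therefore does not address whether the restriction to $\mathcal B_\gamma$ can be lifted. Likewise, the reduction depends on a hidden variable, and says nothing about complete data.

### 5.2. Contributions

This paper gives short proofs of both theorems of (GSSZ05), as stated there. Table I compares the two proofs of Theorem 1.

*Table I. The two proofs of Theorem 1*

| Task | (GSSZ05) | This paper |
|---|---|---|
| Handling infinitely many nets | Partition, count the cells, choose representatives, take a union bound | Draw one random net |
| Comparing nearby nets | Interpolate in $K$ steps, derive a gradient formula, apply the mean value theorem | Compare products term by term |
| Reaching the learned net | Prove two-sided uniform convergence, then apply it to $\hat\Theta$ and $\Theta^*$ | Shrink $\mathcal B_\gamma$ toward $\hat\Theta$ |

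## Appendix

### A. Proofs

**Proof of Theorem 1:** Put $R=N\ln(1/\gamma)$ and $t=\gamma\varepsilon/(6N)$. We use two estimates, checked at the end. For all $\Theta,\Phi\in\mathcal B_\gamma$ and every labeled query,

$$-R\;\le\;\ln P_\Theta(c\mid\mathbf e)\;\le\;0, \tag{4}$$

$$\|\Theta-\Phi\|_\infty\le t\quad\Longrightarrow\quad\big|\ln P_\Theta(c\mid\mathbf e)-\ln P_\Phi(c\mid\mathbf e)\big|\le\varepsilon/3. \tag{5}$$

If $\varepsilon>R$, then by Equation 4 the learner cannot fail. So assume $\varepsilon\le R$, which gives $t\le\frac16\gamma\ln\frac1\gamma<1$.

The amount by which $S$ overrates a net $\Theta$ is

$$\Delta_S(\Theta)\;=\;\Big[\widehat{\mathrm{LCL}}^{(S)}(\Theta)-\widehat{\mathrm{LCL}}^{(S)}(\Theta^*)\Big]-\Big[\mathrm{LCL}_P(\Theta)-\mathrm{LCL}_P(\Theta^*)\Big].$$

For fixed $\Theta$, the first bracket is an average of $M$ independent terms in $[-R,R]$, and the second bracket is their mean. Draw $U$ uniformly from $\mathcal B_\gamma$, independently of $S$. Applying Equation 2 conditionally on $U$, and then Equation 3 with $K\ge N$, gives

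$$\Pr_{S,U}\big[\Delta_S(U)\ge\varepsilon/3\big]\;\le\;\exp\!\Big(-\frac{M\varepsilon^2}{18R^2}\Big)\;\le\;\delta\,t^K. \tag{6}$$

Now fix a sample on which the learner fails, that is, $\mathrm{LCL}_P(\hat\Theta)\le\mathrm{LCL}_P(\Theta^*)-\varepsilon$. As $\hat\Theta$ maximizes the empirical score, $\Delta_S(\hat\Theta)\ge\varepsilon$. Consider the shrunken copy

$$\big\{\hat\Theta+t(\Phi-\hat\Theta)\;:\;\Phi\in\mathcal B_\gamma\big\}.$$

By convexity it lies inside $\mathcal B_\gamma$, so it contains $U$ with probability $t^k\ge t^K$. When it does, $\|U-\hat\Theta\|_\infty\le t$. By Equation 5, replacing $\hat\Theta$ with $U$ then changes each bracket by at most $\varepsilon/3$, so $\Delta_S(U)\ge\varepsilon/3$. Averaging over the finitely many possible samples,

$$t^K\,\Pr_S[\text{the learner fails}]\;\le\;\Pr_{S,U}\big[\Delta_S(U)\ge\varepsilon/3\big].$$

By Equation 6, the learner fails with probability at most $\delta$.

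It remains to check the two estimates. Both $P_\Theta(c,\mathbf e)$ and $P_\Theta(\mathbf e)$ are nonempty sums of products of $N$ entries. Thus $1\ge P_\Theta(c\mid\mathbf e)\ge P_\Theta(c,\mathbf e)\ge\gamma^N$, which is Equation 4. For Equation 5, two entries that are at least $\gamma$ and differ by at most $t$ are within a factor $1+t/\gamma\le e^{\varepsilon/(6N)}$ of each other. Corresponding products, and hence corresponding sums, are therefore within a factor $e^{\varepsilon/6}$. So the quotients $P_\Theta(c\mid\mathbf e)$ and $P_\Phi(c\mid\mathbf e)$ are within a factor $e^{\varepsilon/3}$. ∎

**Proof of Theorem 2:** We reduce from 3-colorability. Given a nonempty graph without isolated vertices, use the structure

$$X\longrightarrow H\longrightarrow C\longleftarrow Y,$$

where $X$ ranges over the vertices, $Y$ over the edges, $H$ over $\{1,2,3\}$, and $C$ over $\{0,1\}$. For each edge $y=uv$, with its ends in some fixed order, the sample contains the two queries

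$$\langle X{=}u,\,Y{=}y;\ C{=}0\rangle\qquad\text{and}\qquad\langle X{=}v,\,Y{=}y;\ C{=}1\rangle .$$

The value of $H$ is always missing. This instance has polynomial size. Its score is defined whenever the tables of $X$ and $Y$ are positive, and then

$$P_\Theta(c\mid x,y)\;=\;\sum_h\theta_{h|x}\,\theta_{c|h,y}. \tag{7}$$

The score is at most 0 and depends only on the tables of $H$ and $C$, so by compactness it has a maximizer. Given any maximizer, color each vertex $x$ with some $\chi(x)$ such that $\theta_{\chi(x)|x}>0$. We claim that $\chi$ is proper whenever the graph is 3-colorable. Testing $\chi$ then decides 3-colorability.

Suppose a proper coloring exists. Make $X$ and $Y$ uniform, and let $H$ be the color of $X$. When $Y=uv$, let $C=0$ if $H$ is the color of $u$, and $C=1$ otherwise. These tables give every label probability 1, so every maximizer does too.

Now apply Equation 7 to the maximizer and an edge $y=uv$. The first query forces $\theta_{0|\chi(u),y}=1$, and the second forces $\theta_{1|\chi(v),y}=1$. Hence $\chi(u)\ne\chi(v)$. ∎
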